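# A Direct Proof of the Generalization Error Bound Based on Source-guided Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

In *unsupervised domain adaptation*, a classifier for a target domain is learned from labeled source data and unlabeled target data. Kuroki et al. (2019) bounded its target error in terms of the empirical *source-guided discrepancy (S-disc)*. Their proof estimates the population S-disc by uniform convergence in both domains. This paper shows that the estimation step is unnecessary. The bound follows in three lines from the triangle inequality, Hoeffding's inequality for a single function, and the definition of the empirical S-disc. The proof also removes the assumption on Rademacher complexity, both complexity terms, and the source sampling term. A short conditioning argument gives the same bound for all hypotheses simultaneously.

## 1 Introduction

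Without target labels, the error of a classifier in the target domain cannot be measured directly. The usual remedy is to bound it by a source error, a discrepancy between the input distributions, and a term describing how compatible the two tasks are (Ben-David et al. 2007; Mansour, Mohri, and Rostamizadeh 2009).

Kuroki et al. (2019) introduced S-disc for this purpose. Their analysis ends with a finite-sample generalization error bound, Theorem 8 in the arXiv version, whose numbering we follow. This is the theorem we reprove. The original proof combines their population bound (Theorem 7) with their consistency results (Theorem 4 and Corollary 6). It transfers a risk along the path

$$P_{\mathrm T}\longrightarrow P_{\mathrm S}\longrightarrow \widehat P_{\mathrm S},$$

from the target distribution to the source distribution and then to the source sample. The first step costs the population S-disc, a supremum over the hypothesis class, which then has to be estimated.

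We take the path through the target sample instead:

$$P_{\mathrm T}\longrightarrow \widehat P_{\mathrm T}\longrightarrow \widehat P_{\mathrm S}.$$

The first step compares one mean with its sample average. The second costs the empirical S-disc, which is already the quantity in the theorem. No discrepancy has to be estimated.

The contributions of this paper are the following.

- We give a three-line proof of the finite-sample bound, with fewer assumptions and a smaller remainder (Theorem 3 and Corollary 4).
- We show that, for independent samples, the same remainder suffices for all hypotheses at once, even if the guiding hypothesis is learned from the source data (Theorem 5).

## 2 Problem Setting and Notation

Let $\mathcal X$ be an input space and $\mathcal H$ a class of real-valued functions on $\mathcal X$. Each domain $\mathrm D\in\{\mathrm S,\mathrm T\}$ has an input distribution $P_{\mathrm D}$ and a labeling function $f_{\mathrm D}$. We observe a labeled source sample $\mathcal S$ and an unlabeled target sample $\mathcal T$. The $n_{\mathrm D}$ inputs from domain $\mathrm D$ are i.i.d. from $P_{\mathrm D}$, and $\widehat P_{\mathrm D}$ is their empirical distribution. As usual, all functions and suprema below are assumed to be measurable.

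For a loss $\ell:\mathbb R\times\mathbb R\to[0,\infty)$, write

$$R_{\mathrm D}(h,h')=\mathbb E_{x\sim P_{\mathrm D}}\,\ell(h(x),h'(x)),\qquad \widehat R_{\mathrm D}(h,h')=\mathbb E_{x\sim \widehat P_{\mathrm D}}\,\ell(h(x),h'(x)).$$

Fix a minimizer $h_{\mathrm D}^*$ of $R_{\mathrm D}(h,f_{\mathrm D})$ over $h\in\mathcal H$. It does not depend on the samples. The quantity to be bounded is the *target regret*

$$\mathcal E(h)=R_{\mathrm T}(h,f_{\mathrm T})-R_{\mathrm T}(h_{\mathrm T}^*,f_{\mathrm T}).$$

A loss satisfies the *triangle inequality* if $\ell(u,v)\le\ell(u,w)+\ell(w,v)$ for all $u,v,w$. The 0-1 loss $\ell_{01}(u,v)=(1-\operatorname{sign}(uv))/2$ takes values in $[0,1]$ and has this property. Indeed, let $a,b,c\in\{-1,0,1\}$ be the signs of $u,v,w$. The right side minus the left side is $(1-ac)(1-bc)/2\ge0$ if $c\ne0$, and $(1+ab)/2\ge0$ if $c=0$.

**Definition 1 (S-disc; Kuroki et al. 2019).** For distributions $P,Q$ on $\mathcal X$ and a guide $g\in\mathcal H$, let

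$$\varsigma_g(P,Q)=\sup_{h\in\mathcal H}\bigl|\mathbb E_{x\sim P}\,\ell(h(x),g(x))-\mathbb E_{x\sim Q}\,\ell(h(x),g(x))\bigr|.$$

S-disc is $\varsigma=\varsigma_{h_{\mathrm S}^*}$.

## 3 Related Work

We first state the bound of Kuroki et al. (2019). Let $\mathcal H\otimes\mathcal H=\{hh' : h,h'\in\mathcal H\}$. The Rademacher complexity of a class $\mathcal F$ is

$$\mathfrak R_{P,m}(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_if(x_i),$$

where the $x_i\sim P$ and the uniform signs $\sigma_i$ are all independent. They assume that, for some $C>0$,

$$\mathfrak R_{P_{\mathrm D},n_{\mathrm D}}(\mathcal H\otimes\mathcal H)\le \frac{C}{\sqrt{n_{\mathrm D}}}\qquad(\mathrm D=\mathrm S,\mathrm T).\tag{1}$$

Their Theorem 8 states that, for $\ell=\ell_{01}$, each $h\in\mathcal H$, and each $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
\begin{aligned}
\mathcal E(h)\le{}&\widehat R_{\mathrm S}(h,h_{\mathrm S}^*)+R_{\mathrm T}(h_{\mathrm S}^*,h_{\mathrm T}^*)+\varsigma(\widehat P_{\mathrm T},\widehat P_{\mathrm S})\\
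&+\frac{C}{\sqrt{n_{\mathrm T}}}+\frac{C}{\sqrt{n_{\mathrm S}}}+\sqrt{\frac{\log(5/\delta)}{2n_{\mathrm T}}}+2\sqrt{\frac{\log(5/\delta)}{2n_{\mathrm S}}}.
\end{aligned}\tag{2}
$$

Their proof starts with the triangle-inequality decomposition of Mansour, Mohri, and Rostamizadeh (2009), and so does ours.

Later bounds for related discrepancies also contain complexity terms. Zhang et al. (2019) studied a one-sided version of $\varsigma_g$ and its margin analogue, using uniform convergence in both domains. Lee et al. (2019) bounded the regret by empirical disagreements on the target sample, as in our intermediate step, with Rademacher terms added. Rosenfeld and Garg (2023) obtained a bound from Hoeffding's inequality alone. Theirs is a different statement: it concerns a classifier and a critic evaluated on held-out data, and assumes an inequality relating the critic to the true labels.

The idea behind the simultaneous bound in Theorem 5 is classical. Choosing a worst hypothesis from one sample and testing it on another is the ghost-sample argument of Vapnik and Chervonenkis (1971). Here the target sample serves as the second sample. Bartlett, Boucheron, and Lugosi (2002) used the discrepancy between two halves of a sample as a complexity penalty within one domain. In stochastic programming, the same effect appears as the optimistic bias of an empirical optimum (Mak, Morton, and Wood 1999), with a tail bound in Guigues, Juditsky, and Nemirovski (2017, Proposition 1). We claim no new probabilistic tool. Our contribution is the direct route to (2), which we have not found in earlier work.

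## 4 Theoretical Analysis

The only probability estimate we need is the following. Its standard proof is included in the Appendix.

**Lemma 2 (Hoeffding 1963).** Let $Z_1,\dots,Z_n$ be i.i.d. with values in $[0,M]$, where $M>0$. For $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\mathbb EZ_1\le\frac1n\sum_{i=1}^nZ_i+M\sqrt{\frac{\log(1/\delta)}{2n}}.$$

### 4.1 Generalization Error Bound

**Theorem 3.** Let $\ell$ take values in $[0,M]$ and satisfy the triangle inequality. Let $\delta\in(0,1)$ and put $\varepsilon=M\sqrt{\log(1/\delta)/(2n_{\mathrm T})}$. For each $h\in\mathcal H$, with probability at least $1-\delta$,

$$\mathcal E(h)\le\widehat R_{\mathrm S}(h,h_{\mathrm S}^*)+R_{\mathrm T}(h_{\mathrm S}^*,h_{\mathrm T}^*)+\varsigma(\widehat P_{\mathrm T},\widehat P_{\mathrm S})+\varepsilon.\tag{3}$$

*Proof.* With probability at least $1-\delta$,

$$
\begin{aligned}
\mathcal E(h)-R_{\mathrm T}(h_{\mathrm S}^*,h_{\mathrm T}^*)
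&\le R_{\mathrm T}(h,h_{\mathrm S}^*)\\
&\le \widehat R_{\mathrm T}(h,h_{\mathrm S}^*)+\varepsilon\\
&\le \widehat R_{\mathrm S}(h,h_{\mathrm S}^*)+\varsigma(\widehat P_{\mathrm T},\widehat P_{\mathrm S})+\varepsilon.
\end{aligned}
$$

The first line is the $P_{\mathrm T}$-expectation of the pointwise inequality $\ell(h,f_{\mathrm T})\le\ell(h,h_{\mathrm S}^*)+\ell(h_{\mathrm S}^*,h_{\mathrm T}^*)+\ell(h_{\mathrm T}^*,f_{\mathrm T})$. The second is Lemma 2 for the fixed function $x\mapsto\ell(h(x),h_{\mathrm S}^*(x))$ on the target sample. The third is Definition 1. ∎

**Corollary 4 (Kuroki et al. 2019, Theorem 8).** Let $\ell=\ell_{01}$. For each $h\in\mathcal H$ and $\delta\in(0,1)$, inequality (2) holds with probability at least $1-\delta$. This is true for every $C\ge0$, whether or not (1) holds.

*Proof.* Take $M=1$ in Theorem 3. Then $\varepsilon\le\sqrt{\log(5/\delta)/(2n_{\mathrm T})}$, and the other three remainder terms in (2) are nonnegative. ∎

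The population bound (their Theorem 7) is not used. It follows, exactly as in their paper, from the first line of the proof and $R_{\mathrm T}(h,h_{\mathrm S}^*)\le R_{\mathrm S}(h,h_{\mathrm S}^*)+\varsigma(P_{\mathrm T},P_{\mathrm S})$. These two steps do not require a bounded loss.

### 4.2 Simultaneous Bound

The proof of the original theorem is now complete, since its statement and its proof both fix $h$ before the data are drawn. To apply the bound to a learned classifier, one wants it for all $h$ at once. For independent samples this costs nothing.

**Theorem 5.** Let $\ell$, $\delta$, and $\varepsilon$ be as in Theorem 3, and let $\mathcal S$ and $\mathcal T$ be independent. Let $g\in\mathcal H$ be fixed or chosen from $\mathcal S$ alone. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies

$$\mathcal E(h)\le\widehat R_{\mathrm S}(h,g)+R_{\mathrm T}(g,h_{\mathrm T}^*)+\varsigma_g(\widehat P_{\mathrm T},\widehat P_{\mathrm S})+\varepsilon.$$

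*Proof.* Condition on $\mathcal S$. Then $g$ and

$$\Delta=\sup_{h\in\mathcal H}\bigl[R_{\mathrm T}(h,g)-\widehat R_{\mathrm S}(h,g)\bigr]$$

are fixed, while $\mathcal T$ is still i.i.d. from $P_{\mathrm T}$. For $\eta>0$, choose $h_\eta\in\mathcal H$ that attains the supremum to within $\eta$. This choice does not involve $\mathcal T$. By Definition 1 and Lemma 2, with probability at least $1-\delta$,

$$
\begin{aligned}
\varsigma_g(\widehat P_{\mathrm T},\widehat P_{\mathrm S})
&\ge\widehat R_{\mathrm T}(h_\eta,g)-\widehat R_{\mathrm S}(h_\eta,g)\\
&\ge R_{\mathrm T}(h_\eta,g)-\widehat R_{\mathrm S}(h_\eta,g)-\varepsilon
\;\ge\;\Delta-\eta-\varepsilon.
\end{aligned}
$$

The events $\{\varsigma_g(\widehat P_{\mathrm T},\widehat P_{\mathrm S})\ge\Delta-\eta-\varepsilon\}$ decrease as $\eta\downarrow0$. Hence $\Delta\le\varsigma_g(\widehat P_{\mathrm T},\widehat P_{\mathrm S})+\varepsilon$ with probability at least $1-\delta$, conditionally on $\mathcal S$ and therefore unconditionally. Finally, for every $h\in\mathcal H$, the triangle inequality and the definition of $\Delta$ give

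$$\mathcal E(h)-R_{\mathrm T}(g,h_{\mathrm T}^*)\le R_{\mathrm T}(h,g)\le\widehat R_{\mathrm S}(h,g)+\Delta.\qquad∎$$

With $g=h_{\mathrm S}^*$, Theorem 5 gives (3), and hence (2), for all $h$ simultaneously. One can also take $g$ to be the empirical source risk minimizer, which Kuroki et al. substitute for $h_{\mathrm S}^*$ in their algorithm. As in (2), the bound involves the exact supremum, not an approximation computed with a surrogate loss.

## 5 Comparison with the Existing Proof

Table 1 lists what the two proofs use.

| | Kuroki et al., Theorem 8 | Theorem 3 |
|---|---|---|
| Concentration | McDiarmid's inequality for four suprema and one average | Hoeffding's inequality for one average |
| Union bound | five tail events | none |
| Symmetrization | in both domains | none |
| Comparison of Rademacher complexities | loss class with $\mathcal H\otimes\mathcal H$ | none |
| Consistency of empirical S-disc | needed | not needed |
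| Complexity assumption | (1) | none |

*Table 1: Ingredients of the two proofs, including those inside the cited uniform deviation bound.*

Two-sided consistency (their Theorem 4) answers the separate question of how well S-disc can be estimated. We neither use it nor claim to simplify it.

### 5.1 Real-valued Hypotheses

The original proof goes through their Corollary 6. That corollary uses the identity that the 0-1 loss class has half the Rademacher complexity of $\mathcal H\otimes\mathcal H$. The identity holds for $\{-1,+1\}$-valued hypotheses. It can fail for real-valued ones, because rescaling $\mathcal H$ changes only one side. The following example shows that the corollary itself can then fail.

Let $\mathcal X=\{1,\dots,d\}$, let $P_{\mathrm S}=P_{\mathrm T}$ be uniform, let $f_{\mathrm S}=f_{\mathrm T}\equiv1$, and let $\mathcal H=\{x\mapsto w_x:\|w\|_2\le1\}$. Then $h_{\mathrm S}^*$ is positive everywhere and $\varsigma(P_{\mathrm T},P_{\mathrm S})=0$. Assumption (1) holds with $C=1$. Indeed, for $N_x=\sum_{i\le m:\,x_i=x}\sigma_i$, we have $\sum_xw_xw'_xN_x\le\|N\|_2$ and $\mathbb E\|N\|_2^2=m$.

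Take $d=10^5$ and independent samples of size $100$. They are disjoint with probability at least $1-100^2/d=0.9$. In that case some $h\in\mathcal H$ is negative on the target sample and positive on the source sample, so $\varsigma(\widehat P_{\mathrm T},\widehat P_{\mathrm S})=1$. With $\delta=1/2$, their Corollary 6 would bound this quantity by $0.2+2\sqrt{(\log 8)/200}<0.41$ with probability at least $1/2$.

Corollary 4 avoids this step and establishes (2) for real-valued classes as well. The example also illustrates why Theorem 5 needs no separate complexity term: a class that can overfit is penalized through the empirical S-disc itself.

### 5.2 Necessity of the Remaining Estimate

Let $\mathcal X=\{0,1\}$, $P_{\mathrm S}(\{0\})=1$, $P_{\mathrm T}(\{1\})=p$, and $f_{\mathrm S}=f_{\mathrm T}\equiv1$. Let $\mathcal H$ consist of $h_{\mathrm S}^*=h_{\mathrm T}^*\equiv1$ and $h(x)=1-2x$. For the 0-1 loss, $\mathcal E(h)=p$ and the first two terms on the right of (3) vanish. The empirical S-disc is the fraction $\widehat p$ of ones in $\mathcal T$. Thus (3) reads

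$$p\le\widehat p+\sqrt{\frac{\log(1/\delta)}{2n_{\mathrm T}}},$$

which is exactly Lemma 2 for Bernoulli variables. Letting $n_{\mathrm S}\to\infty$ in (2) gives the same tail bound with worse constants. Every proof of (2) therefore establishes a binomial tail estimate of the kind used here.

## 6 Conclusion

We proved the finite-sample S-disc bound by passing through the target sample. The proof needs one scalar concentration inequality and no control of the hypothesis class. For independent samples, the bound also holds for all hypotheses at once and for any guide learned from the source data.

## Appendix: Proof of Lemma 2

Let $\mu=\mathbb EZ_1$ and $\psi(t)=\log\mathbb E\,e^{t(\mu-Z_1)}$, so that $\psi(0)=\psi'(0)=0$. The second derivative $\psi''(t)$ is the variance of $Z_1$ under the probability measure with density proportional to $e^{-tZ_1}$. A variance is at most the mean squared distance from any constant. Choosing the constant $M/2$ gives $\psi''(t)\le M^2/4$, and hence $\psi(t)\le t^2M^2/8$.

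For $s>0$, Markov's inequality and independence give, with $t=4s/M^2$,

$$\Pr\Bigl[\mu-\frac1n\sum_{i=1}^nZ_i>s\Bigr]\le e^{n(\psi(t)-ts)}\le e^{-2ns^2/M^2}.$$

The right side equals $\delta$ for $s=M\sqrt{\log(1/\delta)/(2n)}$. ∎
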